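\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,float}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gb}{\overline{\mathcal{G}}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\En}{\mathrm{H}}
\newcommand{\SAB}{$\mathcal{S}$-$\mathcal{AB}$}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Bit Complexity of Estimating the Limit Covariance of \SAB{} Method without Separable Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
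\maketitle

\begin{abstract}
The distributed plug-in method of Zhao and Liu estimates the limit covariance of averaged \SAB{} when the covariance $\bS$ of the summed stochastic gradients is separable, that is, equal to the sum of the local covariances. This paper determines what it costs to remove that condition. We consider $n\ge3$ agents and Gaussian quadratic problems in dimension $d$, where $\bS$ is within a factor two of the identity and the local variances add up to at most $\kappa\tr\bS$, $\kappa\ge2$. On every connected bidirectional network $\G$, estimating $\bS$ to a small spectral error $\delta$ takes
\[
\Theta\left(d^2\delta^{-2}\left(n\ln\min\{n,\kappa\}+\Psi(\G)\right)\right)
\]
bits, with absolute constants. Here $\Psi(\G)$ is the minimum, over rooted spanning trees, of the sum of the logarithms of the subtree sizes. The lower bound allows any number of samples and rounds of interaction. On directed networks we obtain the same order when $\kappa\ge n$, and bounds within a factor $\mathcal{O}(\ln n)$ otherwise. The upper bound extends asymptotically to non-Gaussian gradients evaluated along \SAB{}.
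\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} stochastic optimization asks a network of agents to minimize the sum of their expected costs from local samples. The $\mathcal{AB}$/push-pull method \cite{XK,PSXN} and its stochastic variant \SAB{} \cite{XSKK} do so without doubly stochastic weights. The stochastic variant has linear speedup on fixed digraphs \cite{LLY}, although this may fail on time-varying ones \cite{WHAY}.

Zhao and Liu \cite{ZL} study statistical inference with \SAB{}. They prove that its Polyak-Ruppert average is asymptotically normal with covariance $\bH^{-1}\bS\bH^{-1}$, where $\bH$ is the Hessian at the solution and $\bS$ is the covariance of the sum of the agents' stochastic gradients. This theorem permits correlated agents. Their estimator of the covariance, a distributed form of the plug-in method of \cite{CLTZ}, needs the additional condition that $\bS$ is the sum of the local covariances \cite[Theorem 3(c)]{ZL}. The condition can fail when agents observe a common environment, and then no local statistic determines $\bS$. We ask how much communication any estimator needs in that case. This obstacle is different from the limited information in a single trajectory \cite{BNS}, since it persists with unlimited samples and a known Hessian.

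The closest results concern two agents or special networks. Hadar et al. \cite{HLPS} show that two interacting agents need $\Theta(\delta^{-2})$ bits to estimate a correlation. Rahmani et al. \cite{RYA} obtain the order $d^2\delta^{-2}$, up to logarithms, for two agents with $d$ coordinates each, and also treat several agents reporting a full covariance matrix to a server. For the related problem of approximating the norm of a sum of $n$ vectors, Woodruff and Zhang \cite{WZ} prove a lower bound of order $n\delta^{-2}$, up to logarithms, on a star. Jayaram and Woodruff \cite{JW} give a protocol for nonnegative vectors whose cost per link grows with the logarithm of the diameter. Logarithmic losses are known for lossy summation along a fixed tree \cite{YGK}, for data streams, which correspond to a path \cite{BGW,BGLWWZ,BZ}, and for a modular sum problem \cite{BDHT}. Topology-dependent bounds for other functions appear in \cite{CRR}. None of these results gives the cost of estimating $\bS$ on a given network. The contributions of this paper are the following.

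\begin{itemize}
\item[$\bullet$] The cost of cancellation. For the Gaussian problems described in the abstract and small $\delta$, every protocol on every network needs $\Omega(d^2\delta^{-2}n\ln\min\{n,\kappa\})$ bits. The difficulty is that the agents are strongly dependent when $\kappa$ is large. We charge the bits of each agent to a sequence of noise levels, and show that each level must be paid for separately.

\item[$\bullet$] The cost of topology. For the same problems, every protocol needs $\Omega(d^2\delta^{-2}\Psi(\Gb))$ bits, where $\Gb$ is the undirected graph underlying the network. We show that a graph with no cheap spanning tree looks like a path at many places and scales, and construct one noise distribution that is hard at all of them together.

\item[$\bullet$] A matching estimator. One pass along the best spanning tree, using $\mathcal{O}(d\delta^{-2})$ Gaussian samples, attains the lower bound on every bidirectional network, and on every directed network if $\kappa\ge n$. In these cases interaction, multiple routes and further samples save at most a constant factor.
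\end{itemize}

Section \ref{sec:model} states the model and the estimator. Section \ref{sec:main} proves the lower and upper bounds, and Section \ref{sec:ex} gives examples and two consequences. A lemma on graphs is proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the all-ones vector, $e_j$ for a coordinate vector and $\otimes$ for the Kronecker product. Entropy $\En$ and mutual information $\MI$ are in nats. The letters $c,C$ denote positive absolute constants that may change from line to line. For a vector $w$ and an index set $D$, $w(D):=\sum_{j\in D}w_j$.

\section{Problem formulation and tree aggregation method}\label{sec:model}
Consider the problem
\[
\min_{x\in\R^d}\ f(x)=\sum_{j=1}^n\E[g_j(x;\zeta_j)],\qquad n\ge3,
\]
with solution $x^*$. Agent $j$ holds $k$ samples $\zeta_{j,0},\dots,\zeta_{j,k-1}$. Define
\[
\bS_j:=\Cov\left(\nabla g_j(x^*;\zeta_j)\right),\qquad
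\bS:=\Cov\Big(\sum_{j=1}^n\nabla g_j(x^*;\zeta_j)\Big).
\]

\begin{ass}[\textbf{gradient noise}]\label{ass:noise}
\begin{itemize}
\item[(i)] The vectors $(\zeta_{1,t},\dots,\zeta_{n,t})$ are i.i.d.\ over $t$, with arbitrary dependence between agents. Each $\nabla g_j(x^*;\zeta_j)$ is square integrable, and $\E\|\nabla g_j(x;\zeta_j)-\nabla g_j(x^*;\zeta_j)\|^2\le L^2\|x-x^*\|^2$ for some $L$ and all $x$.
\item[(ii)] For a known $\kappa\ge2$, we have $\frac12\bI\preceq\bS\preceq2\bI$ and $\sum_j\tr\bS_j\le\kappa\tr\bS$.
\end{itemize}
\end{ass}

The first condition in (ii) fixes the scale, so that absolute and relative errors are equivalent. The second limits the cancellation between agents. In the separable case $\bS=\sum_j\bS_j$ it holds with $\kappa=1$.

Let $\mathcal{P}(\kappa)$ be the class of problems satisfying Assumption \ref{ass:noise} with
\[
g_j(x;\zeta_j)=\frac{\|x\|^2}{2n}-\langle\zeta_j,x\rangle,\qquad(\zeta_1,\dots,\zeta_n)\text{ jointly Gaussian}.
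\]
These problems satisfy \cite[Assumption 1]{ZL}. Their Hessian is $\bI$, so the limit covariance of averaged \SAB{} is $\bS$ itself.

\begin{ass}[\textbf{networks and protocols}]\label{ass:net}
\begin{itemize}
\item[(i)] The agents form a known digraph $\G=(\mathcal{V},\mathcal{E})$ in which every agent has a path to a root $o$.
\item[(ii)] A protocol has a finite schedule of messages $M_1,M_2,\dots$. Each is sent over a link, or from $o$ to any agent. The \emph{view} of an agent consists of its samples, the messages it has received and a shared random string. Each message is a binary string of bounded length determined by the sender's view. Given the receiver's view, its possible values form a prefix-free set.
\item[(iii)] The output is a function of the final view of $o$. The \emph{cost} is the expected total length of the messages not sent by $o$.
\end{itemize}
\end{ass}

The common root in \cite[Assumption 2]{ZL} satisfies (i). The prefix condition allows an empty message when the receiver expects one, but prevents silence from carrying information. Free messages from $o$ only strengthen the lower bound, and our estimator does not use them. Let $\cost^*(\G,\kappa,\delta)$ be the infimum, over $k$ and over protocols, of the worst cost on $\mathcal{P}(\kappa)$, subject to
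\[
\mathrm{P}\big(\|\hat\bS-\bS\|\le\delta\big)\ge2/3\quad\text{for every problem in }\mathcal{P}(\kappa).
\]

For a spanning tree $T$ of $\G$ directed towards $o$, let $n_j(T)$ be the size of the subtree of $j$, including $j$. Define
\[
\Psi(\G):=\min_T\sum_{j\ne o}\ln n_j(T)\le n\ln n.
\]
Let $\Gb$ be obtained by deleting the links that leave $o$ and making all the others bidirectional. Then $\Psi(\Gb)\le\Psi(\G)$, with equality when $\G$ is bidirectional.

In the separable case, the agents can round their local sample covariances to multiples of $\delta/(2nd)$ and add them along any tree. For large $k$ this achieves error $\delta$ with $\mathcal{O}(nd^2\ln(nd/\delta))$ bits. For the general case we use the following method. It combines differences of gradients as in \cite{ZL}, randomized rounding as in \cite{JW}, and the linear hashing idea of K\"orner and Marton \cite{KM}.

\begin{algorithm}[H]
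\caption{Tree aggregation method}\label{alg}
\textbf{Require:} a tree attaining $\Psi(\G)$; $m=\lceil C_0d\delta^{-2}\rceil$ with $C_0$ a large absolute constant; $\ell=\lfloor k/(2m)\rfloor\ge1$; query points $x_{j,t}$; shared independent vectors $U_j$, uniform on $[0,1)^{md}$.
\begin{itemize}
\item[1:] \textbf{Batching.} Agent $j$ forms $Z_j=(Z_{j,1},\dots,Z_{j,m})$, where
\[
Z_{j,r}=\frac1{\sqrt{2\ell}}\sum_{t=(r-1)\ell}^{r\ell-1}\left[\nabla g_j(x_{j,2t};\zeta_{j,2t})-\nabla g_j(x_{j,2t};\zeta_{j,2t+1})\right].
\]
\item[2:] \textbf{Rounding.} It sets $Q_j=\lfloor\sqrt nZ_j+U_j\rfloor$ entrywise. Write $\bar U=\sum_j(U_j-\frac12\one)$.
\item[3a:] \textbf{Aggregation if $\kappa<n$.} Any $Q_j$ with $\|Q_j\|^2>100n\kappa md$ is reset to zero. Each agent sends its parent the sum of the $Q_i$ in its subtree, coding an integer $q$ with $\mathcal{O}(\ln(2+q^2))$ bits. The root obtains the total $Q$.
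\item[3b:] \textbf{Aggregation if $\kappa\ge n$.} Let $P$ be the least prime above $20(1000n)^{md/2}$, and let $a$ be shared and uniform on $\mathbb{Z}_P^{md}$. The values $\langle a,Q_j\rangle$ are added modulo $P$ along the tree. The root selects an integer vector $Q$ with this value of $\langle a,Q\rangle$ and $\|Q-\bar U\|^2\le50nmd$, or $Q=0$ if there is none.
\item[4:] \textbf{Output.} With $(\xi_1,\dots,\xi_m)=(Q-\bar U)/\sqrt n$, return $\hat\bS=\frac1m\sum_r\xi_r\xi_r^\intercal-\frac1{12}\bI$.
\end{itemize}
\end{algorithm}

\section{The lower bound and the matching upper bound}\label{sec:main}
We begin with the lower bound, for which centered samples suffice. Let $X_j\in\R^{kd}$ collect the samples of agent $j$, let $X=(X_1,\dots,X_n)$, and let $\Sigma\succ0$ be the $nd\times nd$ covariance of one joint sample. For bounded $h$, the mean $\E h(X)$ is smooth in $\Sigma$. We denote its derivative in a symmetric direction $D$ by $\partial_D\E h$.

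The first lemma bounds this derivative by mutual information. For two vectors it is an infinitesimal form of the inequality in \cite[Eq.~(10)]{HLPS}, and revealing a common part $Y$ of the data follows the localization idea of that paper. We give a direct proof for any number of vectors.

\begin{lem}\label{lem:info}
Suppose that $X=Y+\sum_ba_b\otimes V_b+W$, where the sum is finite, $a_b\in\R^n$, $V_b\sim N(0,\bI_{kd})$, and $Y$, $W$ and the $V_b$ are independent centered Gaussian vectors. Let $\Pi$ be a finite-valued function of $X$ such that the $V_b$ are conditionally independent given $(Y,\Pi)$. Let $h(X)$ be bounded and determined by $(Y,\Pi)$. If $K$ is symmetric with zero diagonal and $\Delta=\sum_{b,b'}K_{bb'}a_ba_{b'}^\intercal$, then for every symmetric orthogonal $O\in\R^{d\times d}$,
\[
|\partial_{\Delta\otimes O}\E h|^2\le2\Var(h)\sum_b\MI(V_b;\Pi\mid Y)\sum_{b'}K_{bb'}^2 .
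\]
\end{lem}
\begin{proof}
Let $\tilde O$ apply $O$ to each of the $k$ samples. Setting $\Cov(V_b,V_{b'})=\epsilon K_{bb'}\tilde O$ for $b\ne b'$ changes $\Sigma$ by $\epsilon\Delta\otimes O$. The score of this perturbation at $\epsilon=0$ is
\[
F=\sum_{b<b'}K_{bb'}\langle V_b,\tilde OV_{b'}\rangle,\qquad\E F=0,\quad\E F^2=kd\sum_{b<b'}K_{bb'}^2 .
\]
Hence $|\partial_{\Delta\otimes O}\E h|^2=|\E[hF]|^2\le\Var(h)\Var(\E[F\mid Y,\Pi])$.

Let $\Gamma_b=\Cov(V_b\mid Y,\Pi)$, which is positive definite almost surely. Expand $F$ around the conditional means of the $V_b$. By conditional independence, the bilinear terms are orthogonal to each other and to the linear terms. Thus
\[
\Var(F\mid Y,\Pi)\ge\sum_{b<b'}K_{bb'}^2\tr(\Gamma_b\tilde O\Gamma_{b'}\tilde O)
\ge\sum_{b<b'}K_{bb'}^2\left(kd+\ln\det\Gamma_b+\ln\det\Gamma_{b'}\right),
\]
where the second inequality applies $s\ge1+\ln s$ to the eigenvalues. Since the Gaussian law maximizes entropy for a given covariance, $-\E\ln\det\Gamma_b\le2\MI(V_b;\Pi\mid Y)$. The law of total variance completes the proof.
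\end{proof}

Call a pair of symmetric $n\times n$ matrices $(\Sigma_0,\Delta)$ \emph{$\Phi$-hard} if the following conditions hold with absolute constants.
\begin{itemize}
\item[(H1)] $\Sigma_0\succ0$, $\one^\intercal\Sigma_0\one=1$ and $\tr\Sigma_0\le\kappa/2$. Moreover, $\Delta$ has zero diagonal, $-\Sigma_0\preceq\Delta\preceq\Sigma_0$ and $\gamma:=\one^\intercal\Delta\one\ge c$.
\item[(H2)] For every deterministic protocol, every bounded function $h$ of the root's view, every symmetric orthogonal $O$ and every $\Sigma\succeq\frac12\Sigma_0\otimes\bI_d$,
\[
|\partial_{\Delta\otimes O}\E h|^2\le C\Var(h)\,\cost_\Sigma/\Phi,
\]
where $\cost_\Sigma$ is the cost under $\Sigma$.
\end{itemize}
The derivative is linear in $\Delta$. So if $\Delta$ is an average of other directions, Jensen's inequality lets us verify (H2) by averaging the bounds of Lemma \ref{lem:info}, with a different decomposition of $X$ for each direction. The next lemma does this over noise levels.

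\begin{lem}\label{lem:cancel}
Under Assumption \ref{ass:net}, there is an $(n\ln\min\{n,\kappa\})$-hard pair. For $\kappa=2$ its matrix $\Sigma_0$ is diagonal.
\end{lem}
\begin{proof}
\textbf{Step 1.} Put $\nu=\min\{n,\kappa\}/2\ge1$, $J=\one\one^\intercal/n$ and
\[
\Sigma_0=\frac\nu n(\bI-J)+\frac1nJ,\qquad
\Delta=\frac1{n(n-1)}\sum_{i\ne j,\ i,j\ne o}e_ie_j^\intercal .
\]
Then $\one^\intercal\Sigma_0\one=1$, $\tr\Sigma_0\le\nu$, $\Sigma_0\succeq\bI/n$, $\|\Delta\|\le1/n$ and $\gamma=(n-2)/n\ge1/3$. This proves (H1).

Let $\mathcal{L}$ be the set of powers of two $s$ with $\max\{2,n/(2\nu)\}\le s<n$. It is nonempty and has at least $\lfloor\log_2(2\nu)\rfloor-1$ elements, so $|\mathcal{L}|\ge c\ln(2\nu)$. Fix $s\in\mathcal{L}$ and a set $A\subseteq\mathcal{V}\setminus\{o\}$ of size $s$. Since $\Sigma_0^{-1}\preceq(n/\nu)\bI+\one\one^\intercal$, the principal submatrix of $\Sigma_0^{-1}$ on $A$ has norm at most $3s$. Equivalently, $\sum_{j\in A}e_je_j^\intercal\preceq3s\Sigma_0$. With $u=1/(12s)$, we may therefore write
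\begin{equation}\label{eq:split}
X=Y+\sqrt u\sum_{j\in A}e_j\otimes(V_j+W_j),
\end{equation}
where the $V_j,W_j$ are standard Gaussian vectors, independent of each other and of $Y$.

\textbf{Step 2.} Let $\Pi$ be the list of all messages. The event $\{\Pi=\pi\}$ has the form $\bigcap_j\{X_j\in R_j^\pi\}$, where $R_j^\pi$ is the set of samples for which $j$ sends its messages in $\pi$ upon receiving those addressed to it. Hence the $V_j$ are conditionally independent given $(Y,\Pi)$. As $o\notin A$, this pair determines the root's view.

For $0<v\le2u$, let $N\sim N(0,v\bI_{kd})$ be jointly Gaussian with $X$ and independent of $X-e_j\otimes N$. This determines the joint law of $(X,N)$. With $p_j^\pi(y,v):=\mathrm{P}(y+N\in R_j^\pi)$, define
\[
\eta_j(v):=\En(\Pi\mid X-e_j\otimes N)=-\E\ln p_j^\Pi(X_j-N,v).
\]
The function $\eta_j$ does not depend on $A$ or $s$. Given the samples of all other agents, only the messages of $j$ contribute to the chain rule for entropy. So $0\le\eta_j(v)\le\cost_j$, the expected number of bits sent by $j$.

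In \eqref{eq:split}, $\mathrm{P}(\Pi=\pi\mid Y)$ is a product over agents whose $j$-th factor is $p_j^\pi(Y_j,2u)$. Conditioning also on $V_j$ changes only this factor, to $p_j^\pi(Y_j+\sqrt uV_j,u)$. Taking $N=\sqrt u(V_j+W_j)$ and $N=\sqrt uW_j$ in turn gives
\[
\MI(V_j;\Pi\mid Y)=\eta_j(2u)-\eta_j(u).
\]

\textbf{Step 3.} Apply Lemma \ref{lem:info} with $a_j=\sqrt ue_j$ and $K_{ij}=12\gamma/(s-1)$ for distinct $i,j\in A$. The resulting direction $\Delta_A$ has entries $\gamma/(s(s-1))$ at these pairs, so its average over all $A$ of size $s$ is $\Delta$. Each $j\ne o$ belongs to $A$ with probability $s/(n-1)$, and therefore
\[
|\partial_{\Delta\otimes O}\E h|^2\le\frac{576\Var(h)}{n-1}\sum_{j\ne o}\left[\eta_j\Big(\frac1{6s}\Big)-\eta_j\Big(\frac1{12s}\Big)\right].
\]
Summed over $s\in\mathcal{L}$, the bracket telescopes to at most $\cost_j$. Dividing by $|\mathcal{L}|$ proves (H2).
\end{proof}

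We turn to the topology. Distances and closed balls $\Ball(v,\rho)$ are taken in $\Gb$, and $\lambda(v):=\dist(v,o)$. Let $D(v,t)$ be the connected component of $v$ in the band $\{y:|\lambda(y)-\lambda(v)|\le t\}$. The following lemma, proved in the Appendix, supplies many places and scales at which these components are small.

\begin{lem}\label{lem:graph}
There is an absolute constant $C_1$ with the following property. If $\Psi(\Gb)\ge C_1n$, there is a set $\mathcal{B}$ of pairs $(v,\rho)$, with $v\in\mathcal{V}$ and $\rho\in\{1,80,80^2,\dots\}$, such that $|\mathcal{B}|\ge c\Psi(\Gb)$ and
\begin{itemize}
\item[(i)] $\lambda(v)>40\rho$ and $D(v,3\rho)\subseteq\Ball(v,40\rho)$ for each $(v,\rho)\in\mathcal{B}$;
\item[(ii)] for each $y$ and $\rho$, at most $165\rho$ pairs $(v,\rho)\in\mathcal{B}$ have $\dist(v,y)\le82\rho$;
\item[(iii)] for every probability vector $w$ with all entries at least $1/(2n)$,
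\[
\sum_{(v,\rho)\in\mathcal{B}}\frac{w(\Ball(v,\rho))}{w(\Ball(v,80\rho))}\ge c|\mathcal{B}|.
\]
\end{itemize}
\end{lem}

\begin{lem}\label{lem:top}
Under Assumption \ref{ass:net}, if $\Psi(\Gb)\ge C_2n$ for a sufficiently large absolute constant $C_2$, there is a $\Psi(\Gb)$-hard pair with diagonal $\Sigma_0$.
\end{lem}
\begin{proof}
We choose the variances first, then the direction, and finally account for the messages. Let $\Phi=|\mathcal{B}|$. For $b=(v,\rho)\in\mathcal{B}$, call $v$ its center, and write $b^-=\Ball(v,\rho)$ and $b^+=\Ball(v,80\rho)$.

\textbf{Step 1.} Let $w'$ maximize $\sum_b\ln w'(b^+)$ over probability vectors, as in proportionally fair allocation \cite{Kelly}. The derivative towards $e_y$ is nonpositive, so $\sum_{b:\,y\in b^+}1/w'(b^+)\le\Phi$ for every $y$. Set
\[
w=\tfrac12(w'+\one/n),\qquad\Sigma_0=\mathrm{diag}(w),\qquad\mu_b=w(b^-),\qquad q_b=\frac1{4\Phi\,w(b^+)}.
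\]
Then
\begin{equation}\label{eq:fair}
\sum_{b:\,y\in b^+}q_b\le\frac12\quad\text{for every }y,\qquad q_b\mu_b\le\frac1{4\Phi}.
\end{equation}

Mark each $b$ independently with probability $q_b$. Let $\mathcal{F}$ consist of the marked $b$ whose center lies in $(b')^+$ for no other marked $b'$. By \eqref{eq:fair}, $q_b/2\le\mathrm{P}(b\in\mathcal{F})\le q_b$. For $b=(v,\rho)$, draw $t_b$ independently and uniformly from $\{2\rho+1,\dots,3\rho\}$, and define the block $D_b=D(v,t_b)\supseteq b^-$. Two centers in $\mathcal{F}$ are more than $80$ times the larger of their scales apart. By Lemma \ref{lem:graph}(i), the blocks of $\mathcal{F}$ are disjoint and do not contain $o$.

\textbf{Step 2.} Let $w^b$ agree with $w$ on $b^-$ and vanish elsewhere. Define
\[
\Delta_{\mathcal{F}}=\sum_{b\ne b'\in\mathcal{F}}w^b(w^{b'})^\intercal,\qquad\Delta=\E\Delta_{\mathcal{F}}.
\]
The matrix $\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}$ has zero diagonal and entries in $[0,\sqrt{w_iw_j}]$, so its norm is at most one. Lemma \ref{lem:graph}(iii) gives $\E\sum_{b\in\mathcal{F}}\mu_b\ge\frac12\sum_bq_b\mu_b\ge c$. All scales are at most $n$, so Lemma \ref{lem:graph}(ii) shows that each vertex lies in at most $Cn$ of the sets $b^-$. Consequently,
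\[
\gamma=\E\Big(\sum_{b\in\mathcal{F}}\mu_b\Big)^2-\E\sum_{b\in\mathcal{F}}\mu_b^2
\ge c^2-\frac1{4\Phi}\sum_b\mu_b\ge c^2-\frac{Cn}\Phi .
\]
For $C_2$ large enough this proves (H1).

\textbf{Step 3.} Since $\Sigma\succeq\frac12\Sigma_0\otimes\bI_d$, we can write $X=Y^0+N$, where $Y^0$ and the vectors $N_j\sim N(0,\frac12w_j\bI_{kd})$ are independent. For $D\subseteq\mathcal{V}$, let $\mathcal{H}_\tau(D)$ consist of $Y^0$, the $N_j$ with $j\notin D$, and all messages before $M_\tau$ that have an endpoint outside $D$. It determines the current view of every agent outside $D$, and it contains less information as $D$ grows. We write $\mathcal{H}_\infty(D)$ for its value when the protocol ends.

Fix $\mathcal{F}$ and the blocks. Let $Y_j=Y_j^0$ inside the blocks and $Y_j=X_j$ elsewhere. Let $\Pi$ list all messages except those with both endpoints in the same block. Then $(Y,\Pi)$ determines the root's view. A block can compute its internal and outgoing messages from its samples and its incoming messages. Hence, given $Y$, the event $\{\Pi=\pi\}$ is an intersection of one event for each block, and the vectors $(N_j)_{j\in D_b}$ are conditionally independent given $(Y,\Pi)$. Put
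\[
V_b=\sqrt{2/\mu_b}\sum_{j\in b^-}N_j,\qquad a_b=\frac{w^b}{\sqrt{2\mu_b}},\qquad K_{bb'}=2\sqrt{\mu_b\mu_{b'}}\quad(b\ne b').
\]
By Gaussian regression, $X-Y-\sum_{b\in\mathcal{F}}a_b\otimes V_b$ is independent of $Y$ and the $V_b$. Also, $\mathcal{H}_\infty(D_b)$ determines $(Y,\Pi)$. Lemma \ref{lem:info} thus gives
\[
|\partial_{\Delta_{\mathcal{F}}\otimes O}\E h|^2\le8\Var(h)\sum_{b\in\mathcal{F}}\mu_b\,\MI\big(V_b;\mathcal{H}_\infty(D_b)\big).
\]
Each information term depends only on $b$ and $t_b$. Averaging and using \eqref{eq:fair},
\begin{equation}\label{eq:avg}
|\partial_{\Delta\otimes O}\E h|^2\le\frac{2\Var(h)}\Phi\sum_{b\in\mathcal{B}}\E_{t_b}\,\MI\big(V_b;\mathcal{H}_\infty(D_b)\big).
\end{equation}

\textbf{Step 4.} The vector $V_b$ is independent of $\mathcal{H}_1(D_b)$, and a message sent from outside $D_b$ adds no information. The chain rule gives
\begin{equation}\label{eq:chain}
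\MI\big(V_b;\mathcal{H}_\infty(D_b)\big)=\sum_{\tau:\ M_\tau\text{ leaves }D_b}\MI\big(V_b;M_\tau\mid\mathcal{H}_\tau(D_b)\big).
\end{equation}
Consider a message $M_\tau$ from $i\ne o$ to $j$ with $\varsigma:=\lambda(j)-\lambda(i)\in\{-1,1\}$. Let $E_\tau(r)$ be the component of $i$ in $\{y:0\le\varsigma(\lambda(i)-\lambda(y))\le r\}$, and set
\[
\eta_\tau(r):=\En\big(M_\tau\mid\mathcal{H}_\tau(E_\tau(r))\big).
\]
This function is nondecreasing in $r$. Since $j\notin E_\tau(r)$, it is at most the expected length of $M_\tau$.

Suppose a message from $i$ to $j$ leaves $D_b$, where $b=(v,\rho)$. Then $j$ is adjacent to $i$ and lies outside the band defining $D_b$. Hence $\varsigma=\pm1$ and $\lambda(i)=\lambda(v)+\varsigma t_b$. It follows that
\[
D_b=E_\tau(2t_b)\subseteq E_\tau(80\rho),\qquad E_\tau(\rho)\subseteq D_b\setminus b^-,
\]
where the last inclusion uses $t_b>2\rho$. In particular, $\mathcal{H}_\tau(E_\tau(\rho))$ determines both $\mathcal{H}_\tau(D_b)$ and $V_b$. The term of \eqref{eq:chain} is therefore at most $\eta_\tau(80\rho)-\eta_\tau(\rho)$.

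Fix $\tau$ and $\rho$. By Lemma \ref{lem:graph}(i)--(ii), at most $165\rho$ pairs $b$ of scale $\rho$ can have $i\in D_b$. For each of them, at most one of the $\rho$ values of $t_b$ makes $M_\tau$ leave $D_b$. So the sum in \eqref{eq:avg} is at most
\[
165\sum_\tau\sum_\rho\left[\eta_\tau(80\rho)-\eta_\tau(\rho)\right]\le165\,\cost_\Sigma .
\]
As $\Phi\ge c\Psi(\Gb)$, this proves (H2).
\end{proof}

Charging a message to disjoint ranges of distance is the idea behind the streaming bounds in \cite{BGW,BGLWWZ,BZ}. On a general graph, blocks of different scales could meet a link from different sides, and one coded bit could then be counted many times. Taking all blocks from the single function $\lambda$ makes them nested at each link. With both hard pairs available, we can prove the lower bound.

\begin{thm}\label{thm:lower}
Suppose that Assumption \ref{ass:net} holds. There are absolute constants $c,\delta_0>0$ such that, for all $n\ge3$, $d\ge1$, $\kappa\ge2$ and $0<\delta\le\delta_0$,
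\[
\cost^*(\G,\kappa,\delta)\ge c\,\frac{d^2}{\delta^2}\left(n\ln\min\{n,\kappa\}+\Psi(\Gb)\right).
\]
\end{thm}
\begin{proof}
It suffices to show that a $\Phi$-hard pair forces cost $cd^2\delta^{-2}\Phi$. Indeed, Lemma \ref{lem:cancel} gives the first term, and Lemma \ref{lem:top} gives the second unless $\Psi(\Gb)<C_2n$, in which case the first term absorbs it. We use the van Trees argument \cite{GL}.

\textbf{Step 1.} Take a successful protocol with worst cost $\cost$ and, without loss of generality, symmetric output. Let $\epsilon\in(0,1)$ be an absolute constant fixed below. Repeat the protocol on fresh samples, and return an output within $2\delta$ of more than half of the outputs, if there is one. This gives error at most $3\delta$ with probability at least $1-\epsilon$, at cost at most $C_\epsilon\cost$.

Let $\beta=\delta/\sqrt\epsilon$, and take $\delta_0\le\sqrt\epsilon/2$ so that $\beta\le1/2$. For symmetric $\Theta$ with $\|\Theta\|\le\beta$, put
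\[
\Sigma_\Theta=\Sigma_0\otimes\bI_d+\Delta\otimes\Theta .
\]
By (H1), $\Sigma_\Theta\succeq\frac12\Sigma_0\otimes\bI_d$, $\bS=\bI+\gamma\Theta$ with $c\le\gamma\le1$, and $\sum_j\tr\bS_j=d\tr\Sigma_0\le\kappa\tr\bS$. So these problems belong to $\mathcal{P}(\kappa)$.

Let $\hat\Theta=(\hat\bS-\bI)/\gamma$, replaced by zero if its norm exceeds $\beta+3\delta/\gamma$. Let $\theta,\hat\theta\in\R^p$, $p=d(d+1)/2$, list the upper triangular entries of $\Theta,\hat\Theta$. Then
\begin{equation}\label{eq:risk}
\E_\theta\|\hat\theta-\theta\|^2\le d\,\E_\theta\|\hat\Theta-\Theta\|^2\le Cd(\delta^2+\epsilon\beta^2)\le Cd\delta^2,
\end{equation}
with $C$ independent of $\epsilon$.

\textbf{Step 2.} Fix the random string, and let $\cost_\theta$ be the cost of the resulting deterministic protocol. Partition the indices $l=(i,j)$, $i\le j$, into $d$ classes according to $i+j$ modulo $d$. Within one class, draw independent uniform signs $\sigma_l$. Let $O$ have $\sigma_l$ in positions $(i,j)$ and $(j,i)$ and zeros elsewhere, and let $h=\sum_l\sigma_l\hat\theta_l$. Then $O$ is symmetric and orthogonal. The average of $\partial_{\Delta\otimes O}\E h$ over the signs is $\sum_l\partial_{\theta_l}\E_\theta\hat\theta_l$, and the average of $\Var(h)$ is $\sum_l\Var(\hat\theta_l)$. Applying (H2), and then the Cauchy-Schwarz inequality over the signs and the classes, gives
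\begin{equation}\label{eq:div}
\sum_{l=1}^p\partial_{\theta_l}\E_\theta\hat\theta_l\le\left(\frac{Cd\,\cost_\theta}\Phi\,\E_\theta\|\hat\theta-\theta\|^2\right)^{1/2}.
\end{equation}

\textbf{Step 3.} A symmetric matrix with independent $N(0,s^2)$ upper triangular entries has expected norm at most $Cs\sqrt d$ \cite[Section 4.4]{V}. Thus, for $s=c\beta/\sqrt d$, the density $\varphi$ of $N(0,s^2\bI_p)$ gives mass at least $1/2$ to $\{\|\Theta\|\le\beta/2\}$. Let $\chi=\min\{1,(2-2\|\Theta\|/\beta)_+\}$, which is $(2\sqrt2/\beta)$-Lipschitz in $\theta$. The prior $\pi\propto\chi^2\varphi$ is Lipschitz, is supported on $\{\|\Theta\|\le\beta\}$, and satisfies
\[
\int\frac{\|\nabla\pi\|^2}\pi\le2\int\Big\|2\nabla\chi-\frac{\chi\theta}{s^2}\Big\|^2\varphi\le\frac{Cd^3}{\beta^2}.
\]
Integration by parts gives
\[
p=\int\pi\sum_l\partial_{\theta_l}\E_\theta\hat\theta_l+\int\langle\nabla\pi,\E_\theta\hat\theta-\theta\rangle .
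\]
Insert \eqref{eq:div}, average over the random string, and use the Cauchy-Schwarz inequality and \eqref{eq:risk}. We obtain
\[
\frac{d^2}2\le C\delta\sqrt d\left(\sqrt{\frac{dC_\epsilon\cost}\Phi}+\frac{d^{3/2}}\beta\right)
=Cd\delta\sqrt{\frac{C_\epsilon\cost}\Phi}+C\sqrt\epsilon\,d^2 .
\]
Fix $\epsilon$ so that the last term is at most $d^2/4$. Then $\cost\ge cd^2\delta^{-2}\Phi$, as required.
\end{proof}

In the problems used above, $x^*$, $\bH$ and the marginal law of every agent are known. The whole cost is therefore due to the cross-covariances. We now show that Algorithm \ref{alg} attains it.

\begin{thm}\label{thm:upper}
Suppose that Assumption \ref{ass:net} holds, $\kappa\ge2$ and $0<\delta\le1$.
\begin{itemize}
\item[(a)] For every problem in $\mathcal{P}(\kappa)$ and every $k\ge2m$, Algorithm \ref{alg} with $x_{j,t}=0$ satisfies $\|\hat\bS-\bS\|\le\delta$ with probability at least $4/5$, at cost at most
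\[
C\,\frac{d^2}{\delta^2}\left(n\ln\min\{n,\kappa\}+\Psi(\G)\right).
\]
\item[(b)] Consider any problem satisfying Assumption \ref{ass:noise}. If each $x_{j,t}$ depends only on samples before time $t$ and $\E\|x_{j,t}-x^*\|^2$ is finite and tends to zero, both bounds hold in the limit $k\to\infty$. The communication used to generate the query points is not counted here.
\end{itemize}
\end{thm}
\begin{proof}
\textbf{Step 1.} In case (a), the vectors $(Z_{1,r},\dots,Z_{n,r})$ are i.i.d.\ centered Gaussian, with the covariance of the joint gradient noise. The vectors $Q_j-U_j+\frac12\one-\sqrt nZ_j$ have independent entries, uniform on $(-\frac12,\frac12]$ and independent of $Z$. So the vectors $\xi_r$ computed from the true sum $\sum_jQ_j$ are i.i.d., centered, have covariance $\bS+\bI/12$, and are sub-Gaussian with an absolute constant. For such vectors and $m\ge d$, the sample second moment has expected spectral error at most $C\sqrt{d/m}$ \cite[Theorem 4.7.1]{V}. For $C_0$ large, the error exceeds $\delta$ with probability at most $1/20$. It remains to bound the cost and the probability that $Q$ differs from the true sum.

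\textbf{Step 2.} Let $\kappa<n$ and $s_i=\E\|Q_i\|^2/(md)$, before any reset. Then $s_i\le2n\tr\bS_i/d+2$, so $\sum_is_i\le5n\kappa$. By Markov's inequality a reset occurs with probability at most $1/20$.

Let $\bar s_j$ be the sum of $s_i$ over the subtree of $j$. By the Cauchy-Schwarz and Jensen inequalities, the expected length of the message of $j$ is at most
\[
Cmd\ln(2+n_j\bar s_j)\le Cmd\left(3\ln n_j+\ln(2+\bar s_j/n_j^2)\right).
\]
The subtrees containing a given agent have distinct sizes, so $\sum_j\bar s_j/n_j^2\le2\sum_is_i\le10n\kappa$. By concavity the total cost is at most $Cmd(3\Psi(\G)+n\ln(2+10\kappa))$.

\textbf{Step 3.} Let $\kappa\ge n$. Since $\E\|\sum_jQ_j-\bar U\|^2\le\frac{25}{12}nmd$, the true sum lies in the ball searched by the root with probability at least $19/20$. The unit cubes around the integer points of this ball lie in a ball of radius $(\sqrt{50n}+\frac12)\sqrt{md}$, whose volume is at most $(1000n)^{md/2}$. The prime $P$ exceeds the diameter of the searched ball, so two distinct points have the same hash with probability $1/P$. Some other point thus matches the true sum with probability at most $1/20$. Each link of the tree carries $\lceil\log_2P\rceil\le Cmd\ln n$ bits. This proves (a).

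\textbf{Step 4.} In case (b), replacing every query point by $x^*$ changes $Z_{j,r}$ by a normalized sum of martingale differences, whose second moment is at most
\[
\frac{2L^2}\ell\sum_{t=(r-1)\ell}^{r\ell-1}\E\|x_{j,2t}-x^*\|^2\longrightarrow0 .
\]
By the central limit theorem, $Z$ converges in distribution to the Gaussian array of Step 1. For almost every value of $(U_j)$, the limit gives no mass to the discontinuities of the rounding. The discrete law of $(Q_j)$ then converges in total variation. Message lengths are bounded uniformly in $k$, so the cost and the success probability converge by dominated convergence.
\end{proof}

Under the conditions of \cite[Theorem 1]{ZL}, that theorem and \cite[Lemma 2]{ZL} show that the iterates of \SAB{} converge to $x^*$ in mean square. They can therefore serve as query points in (b), and $\bS$ is estimated without separability or strong connectivity. Theorems \ref{thm:lower} and \ref{thm:upper}, with $\Psi(\G)\le n\ln n$, give our main conclusion.

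\begin{thm}\label{thm:main}
Suppose that the conditions of Theorem \ref{thm:lower} hold, and that $\G$ is bidirectional or $\kappa\ge n$. Then, with absolute constants,
\[
\cost^*(\G,\kappa,\delta)=\Theta\left(\frac{d^2}{\delta^2}\left(n\ln\min\{n,\kappa\}+\Psi(\G)\right)\right).
\]
\end{thm}

For general digraphs and small $\kappa$, the two bounds can differ by a factor of order $\ln n$, and we do not determine the exact order. The bounds concern communication only; step 3b of Algorithm \ref{alg} uses exhaustive search.

\section{Examples}\label{sec:ex}
Table \ref{tab} evaluates the bounds on several networks. On a complete graph, the star centered at $o$ gives $\Psi=0$. On a square grid, the sets $Z_r$ in the Appendix have at most $Cn/r^2$ points, so \eqref{eq:psi} gives $\Psi=\mathcal{O}(n)$. If paths of $D$ agents are joined at $o$, then $\Psi=\frac{n-1}D\ln D!$. Every spanning tree of a ring has a branch with at least $(n-1)/2$ agents, so $n+\Psi(\Gb)$ has order $n\ln n$, whether or not the ring is directed.

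\begin{table}[H]
\centering
\caption{Order of $\cost^*\delta^2/(nd^2)$ under the conditions of Theorem \ref{thm:lower}.}\label{tab}
\begin{tabular}{l|l|l}
\hline
Network & $\kappa=2$ & General $\kappa\ge2$\\\hline
Complete graph or square grid & $1$ & $\ln\min\{n,\kappa\}$\\
Paths of $D$ agents joined at the root & $\ln(2D)$ & $\ln\min\{n,\kappa D\}$\\
Directed or bidirectional ring & $\ln n$ & $\ln n$\\\hline
\end{tabular}
\end{table}

The diameter does not determine the cost. A square grid and $\sqrt n$ joined paths of length $\sqrt n$ have comparable diameters, but for $\kappa=2$ their costs differ by a factor of order $\ln n$. Under strong cancellation, all networks have the same cost up to constants.

The hard pairs also show that checking separability is expensive, and they give a bound for a problem with worst-case inputs.

\begin{cor}
Suppose that Assumption \ref{ass:net} holds, $n\ge3$, $d=1$ and $\delta>0$ is below a sufficiently small absolute constant.
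\begin{itemize}
\item[(a)] Suppose a protocol accepts every problem in $\mathcal{P}(2)$ with independent agents, and rejects every one with $|\bS-\sum_j\bS_j|\ge\delta$, each with probability at least $2/3$. Then its worst cost on $\mathcal{P}(2)$ is at least $c\delta^{-2}(n+\Psi(\Gb))$.
\item[(b)] Suppose agent $j$ holds an arbitrary vector $z_j\in\R^k$, with $k\ge C\delta^{-2}$. Approximating $\|\sum_jz_j\|^2$ to relative error $\delta$ with probability $3/4$ on every input has worst cost at least $c\delta^{-2}n\ln n$.
\end{itemize}
\end{cor}
\begin{proof}
(a) For $\kappa=2$, both hard pairs have diagonal $\Sigma_0$. Along $\Sigma_0+\theta\Delta$, the agents are independent at $\theta=0$, and $\bS-\sum_j\bS_j=\gamma\theta$. The acceptance probability changes by at least $1/3$ on $[0,\delta/\gamma]$. By (H2), averaged over the random string, its derivative is at most $C\sqrt{\cost/\Phi}$ in absolute value. Hence $\cost\ge c\Phi/\delta^2$, and Lemmas \ref{lem:cancel} and \ref{lem:top} apply.

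(b) Run the protocol on $k$ normalized differences of samples from a problem in $\mathcal{P}(n)$. By Chebyshev's inequality, its output divided by $k$ is within $C\delta$ of $\bS$ with probability at least $2/3$. Now apply Theorem \ref{thm:lower}.
\end{proof}

For signed vectors, part (b) exceeds the order $n\delta^{-2}$ of \cite{WZ} by a factor $\ln n$, even on a complete graph.

\appendices
\section{Proof of Lemma \ref{lem:graph}}
\begin{proof}
\textbf{Step 1.} We build a spanning tree of $\Gb$, starting from $T=\{o\}$. The stages are indexed by the powers $r$ of $3/2$, decreasing from a value at least $n$ to $2/3$. Before stage $r$, every vertex is within $3r/2$ of $T$. Choose a maximal set $Z_r$ of vertices at distance more than $r$ from $T$ and from each other. Join each $z\in Z_r$ to $T$ by a shortest path $P_z$, taking all these paths from one breadth-first forest rooted at $T$. By maximality, every vertex is then within $r$ of the enlarged tree. After the last stage the tree is spanning.

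Let $h_j$ be the number of vertices on a longest path from $j$ down to a leaf. Such a path contains at most $3r'/2$ vertices of stage $r'$, so $h_j\le5r$ if $j$ was added at stage $r$. Vertices of equal height have disjoint subtrees, which gives $\sum_jn_j/h_j^2\le2n$. Stage $r$ adds at most $3r|Z_r|/2$ vertices, and $\ln n_j\le2\ln h_j+n_j/h_j^2$. Therefore
\begin{equation}\label{eq:psi}
\Psi(\Gb)\le2n+3\Lambda,\qquad\Lambda:=\sum_rr|Z_r|\ln(5r).
\end{equation}

\textbf{Step 2.} For $z\in Z_r$, let the segment $\sigma_z$ consist of the vertices of $P_z$ within $r/8$ of $z$. We claim that every $v\in\sigma_z$ satisfies
\begin{equation}\label{eq:sep}
\lambda(v)>7r/8,\qquad\dist(v,P_{z'})>r/8\quad\text{for all }z'\ne z\text{ of stage }r'\ge r .
\end{equation}
Indeed, $v$ is more than $7r/8$ from the tree $T$ present before stage $r$, which contains $o$ and all paths with $r'>r$. Suppose $r'=r$ and $y\in P_{z'}$ is within $r/8$ of $v$. Then $\dist(y,z)\le r/4$, so $\dist(y,T)>3r/4$. Hence $\dist(z',y)=\dist(z',T)-\dist(y,T)<3r/4$. This gives $\dist(z,z')<r$, a contradiction.

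In particular, the segments are disjoint. Each has more than $r/8$ vertices, so
\begin{equation}\label{eq:len}
\sum_rr|Z_r|\le8n .
\end{equation}
Call $(v,\rho)$ a \emph{candidate} if $v$ lies in a segment of stage $r$ and $\rho\in\{1,80,80^2,\dots\}$ satisfies $\rho\le r/2000$. By \eqref{eq:len} there are at least $c\Lambda-Cn$ candidates. By \eqref{eq:sep}, the centers of the candidates of scale $\rho$ within $82\rho$ of a given vertex lie on a single segment. A segment is a shortest path, so there are at most $165\rho$ of them. Thus (ii) holds for all candidates, as does the bound $\lambda(v)>40\rho$.

\textbf{Step 3.} Let $\mathcal{B}$ be the set of candidates $(v,\rho)$, $v\in\sigma_z$, for which every vertex of $\Ball(v,40\rho)$ is within $\rho$ of $P_z$. We bound the number of other candidates.

Suppose $z\in Z_r$ and some $y\in\Ball(v,40\rho)$ is farther than $\rho$ from $P_z$. After the stage whose index lies in $(2\rho/3,\rho]$, the tree has a vertex $y'$ within $\rho$ of $y$. Then $y'\notin P_z$ and $\dist(y',v)\le41\rho$. By \eqref{eq:sep}, $y'$ lies on a path $P_{z'}$ of a stage $r'$ with $2\rho/3<r'<r$. The vertex $v$ already belongs to the tree to which $z'$ is joined. Since $P_{z'}$ is a shortest path to that tree, its endpoint is within $41\rho$ of $y'$, and so within $82\rho$ of $v$.

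By Step 2, each $z'$ accounts for at most $\sum_{\rho<3r'/2}165\rho\le Cr'$ such candidates. By \eqref{eq:len}, at most $Cn$ candidates are lost. For $C_1$ large, \eqref{eq:psi} now gives $\Lambda\ge n$ and $|\mathcal{B}|\ge c\Lambda\ge c\Psi(\Gb)/5$.

\textbf{Step 4.} We prove the inclusion in (i). Let $(v,\rho)\in\mathcal{B}$ with $v\in\sigma_z$. For $y\in\Ball(v,40\rho)$, let $\psi(y)$ be the signed position along $P_z$, measured from $v$, of a vertex of $P_z$ nearest to $y$. Throughout this ball,
\begin{equation}\label{eq:line}
\big|\,|\psi(y)-\psi(y')|-\dist(y,y')\,\big|\le2\rho .
\end{equation}
If the inclusion fails, some path $R$ from $v$ stays in the ball, satisfies $|\lambda-\lambda(v)|\le3\rho$, and ends at distance $40\rho$ from $v$. By \eqref{eq:line}, $\psi$ changes by at most $3\rho$ at each step of $R$ and, after a choice of sign, ends at a value at least $38\rho$. So every number in $[0,38\rho]$ is within $2\rho$ of a value of $\psi$ on $R$.

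Choose $y\in R$ with $|\psi(y)-20\rho|\le2\rho$, so that $\dist(v,y)\le24\rho$. Move $11\rho$ steps from $y$ along a shortest path to $o$, reaching $y'$. Then $y'$ is in the ball and $\psi(y')\in[5\rho,35\rho]$. Hence some $y''\in R$ has $\dist(y',y'')\le4\rho$. It follows that $\lambda(y)-\lambda(y'')\ge7\rho$, whereas $\lambda$ varies by at most $6\rho$ on $R$. This contradiction proves (i).

\textbf{Step 5.} Let $v\in\sigma_z$, where $z\in Z_r$ and $r\ge2000$. For every candidate $(v,\rho)$ we have $\Ball(v,80\rho)\subseteq\Ball(z,r/2)$. Summing over these candidates and using $w_v\ge1/(2n)$,
\[
\sum_\rho\ln\frac{w(\Ball(v,80\rho))}{w(\Ball(v,\rho))}\le\ln\big(2n\,w(\Ball(z,r/2))\big)\le2\ln r+\frac{2n}{r^2}w(\Ball(z,r/2)).
\]
The balls $\Ball(z,r/2)$, $z\in Z_r$, are disjoint, and $|\sigma_z|\le r$. The sum of these nonnegative logarithms over $\mathcal{B}$ is therefore at most
\[
2\Lambda+\sum_{r\ge2000}\frac{2n}r\le2\Lambda+n\le C|\mathcal{B}|,
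\]
where $r$ runs over the stages. Jensen's inequality for $s\mapsto e^{-s}$ gives (iii).
\end{proof}

\end{document}
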